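\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,bm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Tight Length Bounds for Singleton-Optimal Linear Weighted-Hamming Codes with a Long Reed--Solomon Block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Codes attaining the Singleton-like bound in the weighted-Hamming metric can be longer than MDS codes.
We ask how much longer.
Fix scaling factors $\lambda_1\le\dots\le\lambda_m$ and let $L=\lfloor\lambda_m/\lambda_1\rfloor$.
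We consider linear $q$-ary codes that attain the bound, have redundancy above a constant, and whose subcode on the lightest block is a generalized Reed--Solomon code of dimension at least $q^{1/2+\varepsilon}$.
The Reed--Solomon structure is automatic when this dimension is close to $q$.
We prove that the maximum length of such a code is $q^L+O(q^{L-1/2})$.
For scaling factors $(1,L)$, the sphere-packing bound only gives $O(q^{2L-1})$.
If, in addition, $L\ge3$ and the first block has length $q+1$, then the maximum length at a fixed redundancy has order $q^L$ precisely when the redundancy is at least $L^2+L$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a codeword is spread over independent channels of different quality, an error on a reliable channel should count for more than an error on a noisy one.
The weighted-Hamming metric does this by splitting the coordinates into blocks of lengths $n_1,\dots,n_m$ with scaling factors $\lambda_1\le\dots\le\lambda_m$.
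Perfect binary codes in this metric appear in \cite{BS,Moon}.
Bitzer, Ravagnani, and Weger \cite{BRW} relate it to maximum-likelihood decoding and derive the basic bounds.
Their later work \cite{BRW2} bounds the error-correction capability directly and constructs codes by generalized concatenation.

Codes attaining the Singleton-like bound of \cite{BRW} are called Maximum Weighted-Hamming Distance (MWHD) codes.
Every Maximum Distance Separable (MDS) code is MWHD, and \cite{BRW} gives further examples with $\bm\lambda=(1,2)$, distance five, and $n_1,n_2\le q$.
This raises the counterpart of the length problem for MDS codes: how long can an MWHD code over $\F_q$ be?
For $\bm\lambda=(1,L)$, the classical idea of using locator polynomials of higher degree \cite{Stone,XNL,BS} leads to length about $q^L$.
The sphere-packing bound leaves room for lengths of order $q^{2L-1}$, and we know of no better upper bound in the literature.

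This work closes the gap for linear codes whose first block carries a long Reed--Solomon code.
Let $L=\lfloor\lambda_m/\lambda_1\rfloor$.
We show that, once the redundancy $r$ exceeds a constant, such an MWHD code has length
\[
n\le q^L+O(q^{L-1/2}).
\]
Both the exponent and the leading constant are attained.
No structural assumption is needed if $n_1-r\ge q-\sqrt q/4$, or if $q$ is prime and $n_1-r\ge44q/45$.
Only the integer part of $\lambda_m/\lambda_1$ matters, so that $\bm\lambda=(2,3)$, for instance, gains only boundedly many coordinates over length $q+1$.
We make no claim for first blocks that are short or not of Reed--Solomon type.

The proof first shows that words far from a Reed--Solomon code have syndromes of low complexity.
This step builds on the character-sum method of Cheng and Wan \cite{CW}; see also \cite{ZW}.
The closest results concern deep holes \cite{ZWK,Fan}, that is, words at the largest possible distance.
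We need all words within a constant of that distance, on arbitrary evaluation sets of size $q^{1/2+\varepsilon}$.
The second step applies this to linear combinations of parity-check columns and reduces the length bound to a Zarankiewicz problem.

Section~\ref{sec:prelim} describes MWHD codes and their syndromes.
Section~\ref{sec:bounds} proves the length bound.
Section~\ref{sec:codes} shows that it is tight and sharpens it for two blocks, and Section~\ref{sec:conc} lists what remains open.

\section{MWHD Codes and Their Syndromes}\label{sec:prelim}

Throughout, the positive integers $\lambda_1\le\dots\le\lambda_m$ and a real number $0<\varepsilon\le1/4$ are fixed.
We write
\[
\mu=\lambda_m/\lambda_1,\qquad L_\ell=\lfloor\lambda_\ell/\lambda_1\rfloor,\qquad L=L_m.
\]
The weighted-Hamming weight of $\mathbf c=(\mathbf c_1,\dots,\mathbf c_m)\in\F_q^n$, with $\mathbf c_\ell\in\F_q^{n_\ell}$, is $\sum_\ell\lambda_\ell\wt_{\mathrm H}(\mathbf c_\ell)$.
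The minimum distance of a code in this metric is denoted by $d(\C)$.

Let $\C$ be linear with redundancy $r=n-\dim\C<n_1$.
Any $r+1$ coordinates support a nonzero codeword, so $d(\C)\le\lambda_1(r+1)$.
The Singleton-like bound of \cite{BRW} then reads $r\ge\lfloor(d(\C)-1)/\lambda_1\rfloor$.
Hence,
\begin{equation}\label{eq:mwhd}
\C\text{ is MWHD}\iff d(\C)>\lambda_1r.
\end{equation}
Let $\C_1\subseteq\F_q^{n_1}$ consist of the codewords supported on the first block.
If $\C$ is MWHD, then $\C_1$ is MDS with redundancy $r$.

\begin{definition}
A linear code $\C$ of redundancy $r$ has a \emph{long Reed--Solomon block} if $\C_1$ is a Generalized Reed--Solomon (GRS) code of redundancy $r$, with evaluation points in $\F_q\cup\{\infty\}$, and $n_1-r\ge q^{1/2+\varepsilon}$.
\end{definition}

Very long MDS codes are GRS by the following known result on arcs.
The first case is due to Thas \cite{Thas} for odd $q$ and to Storme and Thas \cite{ST} for even $q$.
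The second is Voloch's theorem \cite{Vol} combined with projection \cite[Cor.~25]{BL}.

\begin{theorem}[\cite{Thas,ST,Vol}]\label{thm:arcs}
A linear MDS code over $\F_q$ of length $n_1$ and redundancy $r\ge5$ is GRS if $n_1-r\ge q-\sqrt q/4$, or if $q$ is prime and $n_1-r\ge44q/45$.
\end{theorem}

A long Reed--Solomon block alone does not improve on the exponent $2L-1$.
The redundancy must also be large enough.

\begin{example}\label{ex:small}
Let $\bm\lambda=(1,L)$ with $L\ge2$, let $r=2L$, and let $n_1=q+1$.
Take the parity-check columns of a GRS code for the first block.
For the second block, take all projective points outside the spans of $L$ of these columns.
The code has distance greater than $2L$, so it is MWHD, and $n_2\ge(1-1/L!-o(1))\,q^{2L-1}$.
\end{example}

We describe syndromes by binary forms.
Let $R_j$ be the space of homogeneous polynomials of degree $j$ in $\F_q[X,Y]$, and identify the syndrome space $\F_q^r$ with the dual space $V=R_{r-1}^*$.
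For a nonzero form $P$, let
\[
W(P)=\{\sigma\in V\mid\sigma(F)=0\text{ whenever }P\text{ divides }F\}.
\]
Forms are always counted up to scalar multiples.
If $l$ is a linear form, then $W(l)$ is spanned by evaluation at the zero of $l$.
Thus, if $\C_1$ is GRS of redundancy $r$, then $\C$ has a parity-check matrix whose first $n_1$ columns span $W(l)$ for $n_1$ distinct linear forms $l$.

The \emph{order} $\ord\sigma$ of $\sigma\in V$ is the least degree of a form $P$ with $\sigma\in W(P)$.
We call such a $P$ a \emph{minimal form} of $\sigma$.
The following facts go back to Sylvester; see \cite{IK}.

\begin{lemma}\label{lem:W}
Let $P,Q$ be nonzero forms.
\begin{enumerate}
\item[(a)] We have $\dim W(P)=\min\{\deg P,r\}$ and $W(P)+W(Q)=W(\lcm(P,Q))$.
\item[(b)] If $\deg\lcm(P,Q)\le r$, then $W(P)\cap W(Q)=W(\gcd(P,Q))$.
\end{enumerate}
Now let $P$ be a minimal form of $\sigma$, and let $e=\deg P$.
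\begin{enumerate}
\item[(c)] If $\sigma\in W(Q)$ and $e+\deg Q\le r$, then $P$ divides $Q$.
\item[(d)] We have $e\le(r+1)/2$. If $e\ge2$, then $\sigma\in W(\tilde P)$ for a form $\tilde P$ of degree $r+1-e$ that is coprime to $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the common multiples of $P$ and $Q$ are the multiples of $\lcm(P,Q)$.
Comparing dimensions gives (b), and (b) gives (c).

The forms $F\in R_j$ with $\sigma\in W(F)$, together with zero, form a space of dimension at least $(j+1)-(r-j)$.
This is positive for $j=\lfloor(r+1)/2\rfloor$, which bounds $e$.
For $j=r+1-e$, it exceeds the dimension $r+2-2e$ of the multiples of $P$.
So there is a $\tilde P$ of this degree with $\sigma\in W(\tilde P)$ and $P\nmid\tilde P$.
If $P$ and $\tilde P$ had a common factor, then (b) would apply and contradict the minimality of $P$.
\end{proof}

By (a), the spaces $W(P)$ of pairwise coprime forms of total degree at most $r$ form a direct sum.

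\section{Bounds}\label{sec:bounds}

We first show that a syndrome of high order is a combination of few Reed--Solomon columns.
We use Weil's theorem in the following form \cite[Ch.~4]{Rosen}.
If $\chi$ is a nontrivial Dirichlet character modulo a polynomial $p\in\F_q[x]$ of degree $e$, then
\begin{equation}\label{eq:weil}
\Big|\sum_{h\text{ monic},\ \deg h=j}\chi(h)\Big|\le2^eq^{j/2}\quad\text{for all }j\ge0.
\end{equation}

\begin{lemma}\label{lem:far}
Let $\delta\ge1$ be an integer, let $A$ be a set of distinct linear forms, and let $\sigma\in V$.
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $r\ge5\delta/\varepsilon^2$, $|A|\ge r+\frac12q^{1/2+\varepsilon}$, $\ord\sigma\ge\delta+2$, and $q$ is large in terms of $\delta$ and $\varepsilon$;
\item[(b)] $r\ge4\delta$, $|A|=q+1$, $\ord\sigma\ge\delta+1$, and $q$ is large in terms of $r$.
\end{enumerate}
Then $\sigma\in W(F)$ for a product $F$ of $r-\delta$ distinct forms in $A$.
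Equivalently, $\sigma$ lies in the sum of $r-\delta$ spaces $W(l)$, $l\in A$.
\end{lemma}

Fan \cite{Fan} proves (b) for $\delta=2$ with explicit ranges, and treats $\delta=1$ on arbitrary evaluation sets, where orders above two are excluded for sets of size about $q^{3/4}$.
The first reduction below is also used there.
The subfield examples in \cite[Sec.~1.3]{Fan} show that the exponent $1/2$ in (a) cannot be lowered.

\begin{proof}
\emph{Reduction to bounded $r$.}
In case (a), suppose that $r>\lceil5\delta/\varepsilon^2\rceil$.
For $l\in A$, define $\sigma_l\in R_{r-2}^*$ by $\sigma_l(G)=\sigma(lG)$.
Then $\sigma_l\in W(F)$ if and only if $\sigma\in W(lF)$.
If $\ord\sigma_l\le\delta+1$, then $\sigma$ has order $\delta+2$ and $l$ divides its minimal form, which is unique by Lemma~\ref{lem:W}(c).
This happens for at most $\delta+2$ forms $l$.
Choose any other $l\in A$ and replace $(\sigma,A,r)$ by $(\sigma_l,A\setminus\{l\},r-1)$.
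By induction, we may assume $r=\lceil5\delta/\varepsilon^2\rceil$.
In both cases $r$ is now fixed, and implied constants may depend on it.

\emph{Reduction to a character sum.}
Take $P$, $\tilde P$, and $e$ from Lemma~\ref{lem:W}(d), and put
\[
N=r-\delta,\qquad u=e-\delta-1\ge0.
\]
After a linear change of variables, $Y\nmid P$.
Then $p=P(x,1)$ has degree $e$ and is coprime to $\tilde p=\tilde P(x,1)$.
Discard $Y$ and the factors of $P$ from $A$, and identify $X-aY$ with $a\in\F_q$.
We will choose disjoint subsets $A_1,\dots,A_N$ of what remains.

Let $\Gamma=(\F_q[x]/(p))^\times/\F_q^\times$, so that $|\Gamma|\le2q^{e-1}$.
Let $H$ be the set of monic polynomials of degree $u$ coprime to $p$, so that $|H|\ge q^u/2$.
It suffices to find $a_i\in A_i$ and $h\in H$ with
\begin{equation}\label{eq:goal}
(x-a_1)\cdots(x-a_N)=\tilde p\,h\quad\text{in }\Gamma.
\end{equation}
Indeed, $\deg\tilde P+u=N$, so homogenizing shows that the form $F=\prod_i(X-a_iY)$ lies in the ideal $(P,\tilde P)$.
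Hence $\sigma\in W(F)$.

For a character $\chi$ of $\Gamma$, let $S_i(\chi)$ be the average of $\chi(x-a)$ over $a\in A_i$, and let $T(\chi)$ be the average of $\chi$ over $H$.
Independent uniform choices of the $a_i$ and $h$ satisfy \eqref{eq:goal} with probability
\[
\frac1{|\Gamma|}\sum_\chi\overline{\chi(\tilde p)T(\chi)}\prod_{i=1}^NS_i(\chi).
\]
The trivial character contributes $1$ to the sum.
For the others, $|T(\chi)|=O(q^{-u/2})$ by \eqref{eq:weil}.
By the AM--GM inequality, it is therefore enough to prove that
\begin{equation}\label{eq:moment}
\sum_{\chi\ne1}|S_i(\chi)|^N=o(q^{u/2})\quad\text{for each }i.
\end{equation}

\emph{Case (a).}
Here $u\ge1$.
Choose any disjoint sets with $|A_i|=\Omega(q^{1/2+\varepsilon})$, and let $w=\min\{e-1,\lfloor N/2\rfloor\}$.

Suppose first that $w>\delta/\varepsilon$.
Distinct monic polynomials of degree $w<e$ are distinct in $\Gamma$.
Orthogonality thus gives
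\[
\sum_\chi|S_i(\chi)|^N\le\sum_\chi|S_i(\chi)|^{2w}\le\frac{|\Gamma|\,w!}{|A_i|^w}.
\]
The right-hand side is $O(q^{u/2+\theta})$ with
\[
\theta=\tfrac12(e-1-w)+\tfrac12\delta-\varepsilon w.
\]
Since $e-1\le(r-1)/2$ and $\lfloor N/2\rfloor\ge(r-\delta-1)/2$, we have $e-1-w\le\delta/2$.
So $\theta<-\delta/4$, and \eqref{eq:moment} holds.

Now suppose that $w\le\delta/\varepsilon$.
As $N\ge4\delta/\varepsilon^2$, this forces $e-1=w\le\varepsilon N/4$.
Let $B$ be the set of characters with $|S_i(\chi)|\ge q^{-\varepsilon/4}$.
Those outside $B$ contribute at most $2q^{e-1-\varepsilon N/4}\le2$ to \eqref{eq:moment}.
We bound $|B|$ by the Hal\'asz--Montgomery argument \cite{Mont}.
Choose $c_\chi$ of modulus one with $c_\chi S_i(\chi)=|S_i(\chi)|$.
The Cauchy--Schwarz inequality and \eqref{eq:weil} with $j=1$ give
\begin{align*}
|B|^2q^{-\varepsilon/2}
&\le\frac1{|A_i|}\sum_{a\in\F_q}\Big|\sum_{\chi\in B}c_\chi\chi(x-a)\Big|^2\\
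&\le\frac{|B|\,q+2^e|B|^2\sqrt q}{|A_i|}.
\end{align*}
The second summand is $O(|B|^2q^{-\varepsilon})$ and can be absorbed into the left-hand side.
Hence $|B|=O(q^{(1-\varepsilon)/2})$.
Since $|S_i(\chi)|\le1$ and $u\ge1$, this proves \eqref{eq:moment}.

\emph{Case (b).}
Assign each remaining element to one of $A_1,\dots,A_N$, independently and uniformly.
For $\chi\ne1$, the expectation of $\sum_{a\in A_i}\chi(x-a)$ is $O(\sqrt q)$ by \eqref{eq:weil}.
By Hoeffding's inequality and a union bound over the $O(q^{e-1})$ pairs $(i,\chi)$, some assignment has $|A_i|\ge q/(2N)$ and $|S_i(\chi)|=O(q^{-1/2}\log q)$ for all $i$ and all $\chi\ne1$.
Then \eqref{eq:moment} follows from
\[
e-1-\frac N2-\frac u2=\frac{e-1}2+\delta-\frac r2\le-\frac14.\qedhere
\]
\end{proof}

We now turn to the main result.
It allows the distance to fall short of \eqref{eq:mwhd} by $s$ symbols of the first block.

\begin{theorem}[Length bound]\label{thm:main}
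There is a constant $c=c(\bm\lambda,\varepsilon)$ with the following property.
Let $s\ge0$ be an integer, and let $\C$ be a linear code of redundancy $r\ge c(s+1)$ with a long Reed--Solomon block.
If $d(\C)>\lambda_1(r-s)$, then
\[
n\le q^L+O(q^{L-1/2}).
\]
For $L=1$, we even have $n\le q+O(1)$.
The implied constants depend only on $\bm\lambda$, $\varepsilon$, and $s$.
\end{theorem}

\begin{proof}
Put
\begin{align*}
t&=\lambda_1(s+2),&\kappa&=(\lambda_m+1)(s+2),\\
b&=\kappa+L^2+1,&J&=(L+1)b.
\end{align*}
Choose $c$ such that $r\ge\max\{5\kappa/\varepsilon^2,\ s+\mu J\}$.
This is possible because both terms are linear in $s$.

Let $\sigma_1,\dots,\sigma_n\in V$ be the columns of a parity-check matrix as in Section~\ref{sec:prelim}.
Since $J\lambda_m\le\lambda_1(r-s)<d(\C)$,
\begin{equation}\label{eq:indep}
\text{any $J$ or fewer columns are linearly independent.}
\end{equation}
In particular, $n\le q^r\le q^q$, so we may assume that $q$ is large.

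\emph{Step 1: Short combinations have low order.}
We claim that a nonzero combination $\sigma$ of $j\le t$ columns satisfies
\begin{equation}\label{eq:low}
\ord\sigma\le\lceil\mu j\rceil+s+1.
\end{equation}
Let $\delta=\lceil\mu j\rceil+s$, and note that $\delta\le\kappa$.
Suppose that $\ord\sigma\ge\delta+2$.
Apply Lemma~\ref{lem:far}(a) to the columns of the first block other than the given $j$ columns.
It expresses $\sigma$ as a combination of $r-\delta$ of them.
This yields a nonzero codeword of weight at most
\[
j\lambda_m+(r-\delta)\lambda_1\le\lambda_1(r-s),
\]
a contradiction.

\emph{Step 2: Outside a fixed factor, minimal forms have degree at most $L$.}
Let $P_i$ be a minimal form of $\sigma_i$.
By \eqref{eq:low}, $\deg P_i\le\kappa$.
We claim that there is a form $Q$ with $\deg Q\le\kappa$ and
\begin{equation}\label{eq:kernel}
\deg\lcm(Q,P_i)\le\deg Q+L\quad\text{for all }i.
\end{equation}
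Start with $Q_0=1$.
As long as $Q_{j-1}$ violates \eqref{eq:kernel} for some $i$, select that column and put $Q_j=\lcm(Q_{j-1},P_i)$.
Then $\deg Q_j\ge(L+1)j$.
We show by induction that every $Q_j$ so obtained has $j<t$ and $\deg Q_j\le\kappa$, which proves the claim.

The induction hypothesis gives $j\le t$ and $\deg Q_j\le2\kappa\le r/2$.
Let $U\subseteq W(Q_j)$ be the span of the $j$ selected columns.
For an irreducible factor $\pi$ of $Q_j$, we have $U\not\subseteq W(Q_j/\pi)$.
Otherwise, every selected $P_i$ would divide $Q_j/\pi$ by Lemma~\ref{lem:W}(c).
There are at most $2\kappa\le q$ such factors, and a vector space over $\F_q$ is not a union of $q$ proper subspaces.
So some $\sigma\in U$ lies in none of the spaces $W(Q_j/\pi)$.
Its minimal form divides $Q_j$ by Lemma~\ref{lem:W}(c), and thus equals $Q_j$.
Now \eqref{eq:low} gives
\[
(L+1)j\le\deg Q_j<\mu j+s+2.
\]
Since $L+1-\mu\ge1/\lambda_1$, we obtain $j<t$.
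It follows that $\deg Q_j<\mu t+s+2=\kappa$, as required.

\emph{Step 3: Counting columns.}
By \eqref{eq:kernel}, each column lies in $W(QF)$ for some form $F$ of degree exactly $L$.
Assign one such $F$ to each column, and let $\nu(F)$ be the number of columns assigned to $F$.
Call $F$ \emph{used} if $\nu(F)>0$.

We have $\sum_F\max\{\nu(F)-L,0\}\le\kappa$.
Otherwise, we could choose $a\le\kappa+1$ forms $F_1,\dots,F_a$ and $aL+\kappa+1\le J$ columns assigned to them.
These columns lie in $W(QF_1\cdots F_a)$, whose dimension is at most $aL+\kappa$, contradicting \eqref{eq:indep}.
Therefore,
\[
n\le\kappa+L\cdot|\{F\mid F\text{ is used}\}|.
\]
There are at most $(q^L+1)/L$ irreducible forms of degree $L$, because their roots are distinct points of $\F_{q^L}\cup\{\infty\}$.
This settles the case $L=1$.
It remains to show that only $O(q^{L-1/2})$ reducible forms are used.

For each used reducible form, fix a factorization $F=GG'$ with $1\le\deg G\le L/2$.
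For each $i\le L/2$, the pairs $(G,G')$ with $\deg G=i$ are the edges of a bipartite graph.
Its vertex classes have sizes $v\le2q^i$ and $v'\le2q^{L-i}$.
Suppose that $L$ vertices $G_1,\dots,G_L$ have $b$ common neighbors $G'_1,\dots,G'_b$.
One column for each edge between them gives $Lb\le J$ distinct columns in
\[
W(Q\,G_1\cdots G_L\,G'_1\cdots G'_b).
\]
This space has dimension at most $\kappa+Li+b(L-i)<Lb$, which again contradicts \eqref{eq:indep}.
By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}, the number of edges is thus at most
\[
b^{1/L}\,v\,(v')^{1-1/L}+Lv'=O\big(q^{L-(L-i)/L}\big).
\]
Since $L-i\ge L/2$, this is $O(q^{L-1/2})$.
Summing over $i$ completes the proof.
\end{proof}

For MWHD codes, we obtain a bound on every initial group of blocks.

\begin{corollary}\label{cor:mwhd}
Let $\C$ be a linear MWHD code of redundancy $r\ge r_0(\bm\lambda,\varepsilon)$ that satisfies one of the following:
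\begin{enumerate}
\item[(i)] $n_1-r\ge q-\sqrt q/4$;
\item[(ii)] $q$ is prime and $n_1-r\ge44q/45$;
\item[(iii)] $\C_1$ is GRS and $n_1-r\ge q^{1/2+\varepsilon}$.
\end{enumerate}
Then, uniformly in $r$ and for every $\ell$,
\[
n_1+\dots+n_\ell\le q^{L_\ell}+O(q^{L_\ell-1/2}).
\]
In particular, $q\ge(1-o(1))\,n^{1/L}$ as $n\to\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:arcs}, each of (i) and (ii) implies (iii).
Shortening $\C$ to its first $\ell$ blocks preserves $\C_1$, the redundancy, and \eqref{eq:mwhd}.
Apply Theorem~\ref{thm:main} with $s=0$.
\end{proof}

The parameter $s$ has two further consequences for codes with a long Reed--Solomon block.
First, fix $\gamma>0$ and $r\ge c$, and take $s=\lfloor r/c\rfloor-1$.
If $n\ge(1+\gamma)q^L$ and $q$ is large, then
\[
d(\C)\le\lambda_1\big((1-1/c)\,r+2\big).
\]
For large $r$, exceeding the length bound thus costs a constant fraction of the distance.

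Second, the error-correction capability $\tau(\C)$ can exceed half the distance, but this does not lead to longer codes.
It is shown in \cite{BRW} that $d(\C)\ge2(\tau(\C)+1)-\lambda_m$.
A code attaining the Singleton-like bound on $\tau$ in \cite[Prop.~4]{BRW2} has $\tau(\C)+1=\lambda_1\lceil(r+1)/2\rceil$, and hence $d(\C)>\lambda_1(r-L)$.
For $r\ge c(L+1)$, Theorem~\ref{thm:main} applies with $s=L$.

\section{Code Construction}\label{sec:codes}

To see that Corollary~\ref{cor:mwhd} is tight, we attach heavier coordinates to forms of higher degree.
This idea is not new.
It underlies polynomial remainder codes \cite{Stone} and generalized algebraic-geometry codes \cite{XNL}, and it is applied to the weighted-Hamming metric in \cite{BS}.
Repeated factors are used as in \cite{RT}.

\begin{construction}\label{con:main}
Let $L\le r<n_1$, and suppose that
\[
n_1+\dots+n_\ell\le\sum_{i=1}^{L_\ell}(q^i+1)\quad\text{for all }\ell.
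\]
For each irreducible form $\pi$ and each $j\ge1$ with $j\deg\pi\le L$, extend the chosen basis of $W(\pi^{j-1})$ to one of $W(\pi^j)$.
Give the $\deg\pi$ new vectors the \emph{level} $j\deg\pi$.
Use distinct such vectors as parity-check columns, with levels at most $L_\ell$ in block $\ell$.
The resulting code $\C$ is MWHD with redundancy $r$, and $\C_1$ is GRS.
\end{construction}

\begin{proof}
There are $\sum_{\deg\pi\mid i}\deg\pi=q^i+1$ vectors of level $i$, so the blocks can be filled in order.
The vectors of level one span the spaces $W(l)$.
Hence $\C_1$ is GRS and the redundancy is $r$.

Consider a set of columns whose levels sum to at most $r$, and let $j_\pi$ be the largest exponent with which $\pi$ occurs.
Then $\sum_\pi j_\pi\deg\pi\le r$, so the sum of the spaces $W(\pi^{j_\pi})$ is direct and the columns are independent.
A column of level $i$ has weight at least $\lambda_1i$.
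Thus, $d(\C)\ge\lambda_1(r+1)$.
\end{proof}

Example~\ref{ex:small} and Corollary~\ref{cor:mwhd} show that, for $\bm\lambda=(1,L)$, the exponent drops from $2L-1$ to $L$ as the redundancy grows.
For a first block of full length, we can say where it reaches $L$.
Let $N_q(L,r)$ be the largest $n_2$ for which a linear MWHD code with $\bm\lambda=(1,L)$, $n_1=q+1$, and redundancy $r$ exists.
Let $M_q(L,t)$ be the largest size of a subset of $\F_q^L$ in which any $t$ or fewer vectors are independent.

\begin{theorem}\label{thm:two}
Fix $L\ge2$ and $r\ge4L$.
As $q\to\infty$,
\[
N_q(L,r)=\Theta\big(q^L\,M_q(L,\lfloor r/L\rfloor)\big),
\]
and the lower bound already holds for $r\ge2L$.
Consequently, for fixed $L\ge3$,
\[
N_q(L,r)=
\begin{cases}
\Omega(q^{L+1})&\text{if }2L\le r<L^2+L,\\
\Theta(q^L)&\text{if }r\ge L^2+L.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $t=\lfloor r/L\rfloor$ and $M=M_q(L,t)$.
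For the upper bound, $\C_1$ is GRS by Theorem~\ref{thm:arcs}.
A column of the second block is not a combination of $r-L$ columns of the first, since this would give a codeword of weight at most $r$.
By Lemma~\ref{lem:far}(b), it lies in $W(F)$ for a form $F$ of degree $L$.
There are at most $2q^L$ such forms.
Any $t$ columns of the second block are independent, so each $W(F)$ contains at most $M$ of them.

For the lower bound, take a generator of each $W(l)$ for the first block.
For each of the $(1+o(1))q^L/L$ irreducible forms $\pi$ of degree $L$, take $M$ vectors of $W(\pi)$ of which any $t$ are independent.
A set of columns of total weight at most $r$ comes from spaces $W(l)$ and $W(\pi)$ of total dimension at most $r$, whose sum is direct.
It contains at most $t$ columns from each $W(\pi)$, so it is independent.

Finally, $M=L$ if $t>L$, whereas a GRS parity-check matrix gives $M\ge q+1$ if $t\le L$.
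For $L\ge3$, we have $L^2+L\ge4L$.
\end{proof}

For small scaling factors, Construction~\ref{con:main} is exactly optimal.
The first of the following two values can also be deduced from the classification of deep holes in \cite{Fan}.

\begin{theorem}\label{thm:exact}
For fixed $r$ and sufficiently large $q$,
\begin{align*}
N_q(2,r)&=q^2+1&&\text{if }r\ge8,\\
N_q(3,r)&=q^3+q^2+2&&\text{if }r\ge12.
\end{align*}
\end{theorem}

\begin{proof}
Construction~\ref{con:main} attains both values.
For the converse, call the columns of the two blocks \emph{light} and \emph{heavy}.
As in the previous proof, assign to each heavy column a form $F$ of degree $L$ such that the column lies in $W(F)$.
Columns of total weight at most $4L$ are independent.
In particular, $F$ is not a product of distinct linear forms.

Let $L=2$.
Each of the $(q^2-q)/2$ irreducible forms receives at most two heavy columns.
Each of the $q+1$ spaces $W(l^2)$ contains a light column, so $l^2$ receives at most one.
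The total is at most $q^2+1$.

Let $L=3$.
Each of the $(q^3-q)/3$ irreducible cubics receives at most three heavy columns.
Next, suppose that three heavy columns have forms $\pi l_1,\pi l_2,\pi l_3$ with the same irreducible quadratic $\pi$.
Add the light columns of the $j$ distinct forms among the $l_i$.
This gives $3+j$ columns of total weight at most $12$ in a space of dimension $2+j$, which is impossible.

Lastly, suppose that three heavy columns have forms $l^2l_1,l^2l_2,l^2l_3$.
If some $l_i$ equals $l$, then there are $j\le3$ distinct forms among $l,l_1,l_2,l_3$, and the same count applies.
Otherwise, take the first two heavy columns and the light columns of the $j\le3$ distinct forms among $l,l_1,l_2$.
These are $2+j$ columns of total weight at most $9$ in a space of dimension $1+j$, which is again impossible.
Hence
\[
n_2\le(q^3-q)+(q^2-q)+2(q+1)=q^3+q^2+2.\qedhere
\]
\end{proof}

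The rounding in the exponent of Theorem~\ref{thm:main} depends on the structure of the code and not only on its parameters.
The following additive codes avoid it.

\begin{example}
Let $q=q_0^2$ be large, let $\bm\lambda=(2,3)$, and fix $r\ge2$.
Form the space $V$ over $\F_{q_0}$ with dimension $2r$.
Index the first block by the irreducible quadratic forms over $\F_{q_0}$ and the second by the irreducible cubic forms, so that
\[
n_1=(q-\sqrt q)/2,\qquad n_2=(q^{3/2}-\sqrt q)/3.
\]
For the coordinate indexed by $\pi$, fix an $\F_{q_0}$-linear injection $\F_q\to W(\pi)$.
Let $\C$ be the kernel of the sum of these maps, so that $|\C|\ge q^{n-r}$.
A word of weight at most $2r$ involves spaces of total dimension at most $2r$, whose sum is direct.
Thus $d(\C)>2r$, and $\C$ attains the Singleton-like bound.
In contrast, for $r\ge c$, a linear MWHD code with a GRS first block of the same length has $n\le q+O(1)$.
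\end{example}

\section{Conclusion}\label{sec:conc}

For linear MWHD codes with a long Reed--Solomon block and redundancy above a constant, the maximum length is $(1+o(1))\,q^{\lfloor\lambda_m/\lambda_1\rfloor}$.
For $\bm\lambda=(1,L)$ with $L\ge3$ and a first block of length $q+1$, the order $q^L$ sets in exactly at redundancy $L^2+L$.

We have not settled the case of linear codes whose first block is short or not GRS.
Extending Theorem~\ref{thm:main} to arbitrary MDS first blocks of length about $q/2$ would show that additive MWHD codes can be polynomially longer than all linear ones with the same first block length.

\end{document}
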